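\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\title{Iterative schemes for fixed points of nonexpansive mappings in nonreflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\N}{{\mathbb N}}
\newcommand{\M}{{\mathbb M}}
\newcommand{\Bug}{{\mathcal B}_{\mathrm{ug}}}
\newcommand{\KQ}{{\mathcal Q}}
\newcommand{\hyp}[1]{$\mathbf{H}_{\mathbf{#1}}$}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\psca}[1]{\langle #1\rangle}
\newenvironment{myproof}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real Banach space with a uniformly G\^ateaux differentiable norm, $f$ a contraction and $T$ a nonexpansive mapping which has a fixed point. Strong convergence of the scheme
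\[
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n ,
\]
where the $T_n$ approximate $T$, is known when $X$ is reflexive. We show that reflexivity can be replaced by Kalton's property $\KQ$. This covers every uniformly G\^ateaux differentiable equivalent norm on $\ell_1$ or $L_1$, although such norms can fail the fixed point property. In a separable Banach lattice, convergence holds for all such norms if and only if the lattice does not contain $c_0$. For linear mappings we find the exact isomorphic condition in general Banach spaces.
\end{abstract}

\section{Introduction and preliminaries}

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$. A mapping $T:C\to C$ is \emph{nonexpansive} when it is $1$-Lipschitz, and $\Fix(T)$ is its set of fixed points. An \emph{$\alpha$-contraction} is an $\alpha$-Lipschitz mapping $f:C\to C$ with $\alpha<1$. The normalized duality mapping is
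\[
J(x)=\{x^\star\in X^\star:\ \psca{x,x^\star}=\norm{x}^2=\norm{x^\star}^2\}.
\]
We call $X$ a \emph{$\Bug$ space} if $J$ is single valued and uniformly norm-to-weak$^\star$ continuous on bounded sets. Equivalently, the norm is uniformly G\^ateaux differentiable. In such a space
\begin{equation}\label{subdiff}
\norm{x+y}^2\le\norm{x}^2+2\psca{y,J(x+y)},
\end{equation}
and for each fixed $v\in X$ the modulus
\[
\omega_v(r)=\sup\{|\psca{v,Jx-Jy}|:\ \norm{x},\norm{y}\le2,\ \norm{x-y}\le r\}
\]
tends to $0$ with $r$. By \v{S}mulyan's criterion, $X$ is a $\Bug$ space if and only if
\begin{equation}\label{wur}
\norm{g_i},\norm{g'_i}\le1\ \text{ and }\ \norm{g_i+g'_i}\to2\quad\text{imply}\quad g_i-g'_i\to0\ \text{ weak$^\star$ in }X^\star .
\end{equation}
Every separable Banach space has an equivalent norm of this kind. For these facts see \cite[Section II.6]{dgz}.

Suppose that $\Fix(T)\neq\emptyset$. For $u\in C$ and $t\in(0,1)$, let $z_t\in C$ be the solution of
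\begin{equation}\label{curve}
z_t=tu+(1-t)Tz_t .
\end{equation}
If the strong limit $Q(u)=\lim_{t\to0}z_t$ exists for every $u$, then $Q$ is a nonexpansive retraction of $C$ onto $\Fix(T)$. For an $\alpha$-contraction $f$ we then write $\mathbf Q(f)$ for the unique fixed point of $Q\circ f$. It is the expected limit of the scheme
\begin{equation}\label{scheme}
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n ,\qquad x_0\in C .
\end{equation}
With $T_n=T$ this is Moudafi's viscosity method \cite{moudafi,xu04}, and with $f$ constant as well it is Halpern's iteration \cite{halpern}.

In a $\Bug$ space, convergence of \eqref{curve} implies convergence of \eqref{scheme} under the usual conditions on the parameters \cite{st,xu04,chancelier}. The difficulty is therefore the existence of $Q$. This was proved in Hilbert spaces by Browder \cite{browder} and Halpern \cite{halpern}, and in uniformly smooth spaces by Reich \cite{reich}. Takahashi and Ueda \cite{tu} proved it in reflexive $\Bug$ spaces whose weakly compact convex subsets have the fixed point property, and this became the standard setting (see for instance \cite{at}). It was recently proved that all reflexive spaces have the fixed point property \cite{openai}, so $Q$ exists in every reflexive $\Bug$ space. The argument of \cite{tu} uses weak compactness to produce an asymptotic center of the curve, and then looks for a fixed point in that center.

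Chancelier \cite{chancelier} states his convergence theorems for \eqref{scheme} in all $\Bug$ spaces, with no reflexivity assumption. However, the existence of $\mathbf Q(f)$ is quoted there only for three classes of reflexive spaces. This raises the following question.

\begin{quote}
\emph{Is the convergence theorem true in any nonreflexive $\Bug$ space? If so, what takes the place of reflexivity?}
\end{quote}

We know of no earlier nonreflexive space in which it was shown to hold for all nonexpansive mappings with a fixed point. The nearest results concern other properties of particular norms. Some nonreflexive spaces have the fixed point property \cite{lin,djl,czero}, and there is one on which all linear contractions are mean ergodic \cite{flw10}.

Our answer uses a notion from the nonlinear geometry of Banach spaces. For an infinite set $\M\subset\N=\{1,2,\dots\}$, let $[\M]^k$ be the family of its $k$-element subsets. Two such subsets \emph{interlace} if they are disjoint and their elements alternate. A bounded set $W\subset X$ has \emph{property $\KQ$} if there is a constant $K$ such that the following holds:
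\begin{quote}
whenever $k\ge1$, $\delta>0$ and $G:[\N]^k\to W$ satisfies $\norm{G(A)-G(B)}\le\delta$ for all interlacing $A,B$, there is an infinite $\M\subset\N$ with $\diam G([\M]^k)\le K\delta$.
\end{quote}
Here $\N$ may be replaced by any of its infinite subsets. This is a version for bounded sets of the property introduced by Kalton \cite{kalton} in his study of coarse and uniform embeddings into reflexive spaces. It passes to subsets and to equivalent norms.

We prove that $Q$ exists, and that \eqref{scheme} converges, as soon as the bounded subsets of $C$ have property $\KQ$. No asymptotic center is needed, and no fixed point theorem for nonexpansive mappings is used. In particular the reflexive case is obtained independently of \cite{openai}. We also show that some hypothesis is necessary: \cite[Theorem 10]{chancelier} fails for a $\Bug$ renorming of $c_0$.

The idea is as follows. Start at a fixed point and take many small steps towards $u$. After each step apply a resolvent of $T$, with a much smaller parameter than the previous one. Smoothness forces two such chains to end close together when their parameters interlace. Property $\KQ$ turns this into norm compactness. The result is a new fixed point, asymptotically closer to the curve \eqref{curve} than the first one.

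Section \ref{secmain} contains the main theorem, a converse and a series of examples. The lemmas on which the proofs rest are gathered in Section \ref{seclem}.

\section{Main theorem}\label{secmain}

We shall use three hypotheses.

\medskip\noindent
\hyp1: Every bounded subset of $C$ has property $\KQ$.

\medskip\noindent
\hyp2: $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

\medskip\noindent
\hyp3: For every bounded $W\subset C$ we have $\sup_{x\in W}\norm{T_nx-Tx}\to0$, and
\[
\delta_n=|\alpha_{n+1}-\alpha_n|+\sup_{x\in W}\norm{T_{n+1}x-T_nx}
\]
is the sum of a summable sequence and a sequence which is $o(\alpha_n)$.

\medskip
The last two are of the usual kind \cite{xu04,chancelier}. They hold for $T_n=T$ and $\alpha_n=1/(n+2)$.

\begin{thm}\label{main}
Let $X$ be a $\Bug$ space, $C\subset X$ a closed convex set satisfying \hyp1, and $T:C\to C$ a nonexpansive mapping with $\Fix(T)\ne\emptyset$.
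\begin{itemize}
\item[(a)] For every $u\in C$ the curve \eqref{curve} converges strongly as $t\to0$. The limit $Q(u)$ defines the sunny nonexpansive retraction of $C$ onto $\Fix(T)$, that is,
\[
\psca{u-Q(u),J(p-Q(u))}\le0\quad\text{for all }p\in\Fix(T).
\]
\item[(b)] Let $f$ be an $\alpha$-contraction, let $T_n:C\to C$ be nonexpansive with $\Fix(T)\subset\Fix(T_n)$, and assume \hyp2. The sequence \eqref{scheme} is bounded. It converges strongly to $\mathbf Q(f)$ whenever $\norm{x_n-Tx_n}\to0$, and this is the case under \hyp3.
\end{itemize}
\end{thm}

\begin{myproof}
Fix $u\in C$ and $p\in\Fix(T)$. The set $\{x\in C:\norm{x-p}\le\norm{u-p}\}$ is closed, convex, bounded and $T$-invariant. It contains $u$, hence the whole curve \eqref{curve}, and it has property $\KQ$. After multiplying the norm by a constant, its diameter is at most $1$. Lemma \ref{cauchy} then gives the convergence of $z_t$. The limit is a fixed point because $z_t-Tz_t=t(u-Tz_t)\to0$. The inequality in (a) is Lemma \ref{limsup} for a constant sequence, and (b) is Lemma \ref{explicit}.
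\end{myproof}

\begin{cor}\label{classes}
Let $X$ be a $\Bug$ space and $C\subset X$ a closed convex set. The conclusions of Theorem \ref{main} hold for every nonexpansive $T:C\to C$ with a fixed point in each of the following cases:
\begin{itemize}
\item[(i)] the bounded subsets of $C$ are relatively weakly compact;
\item[(ii)] the unit ball of $X$ is uniformly homeomorphic to a subset of a reflexive space;
\item[(iii)] $X$ is isomorphic to a subspace of a Banach lattice which contains no isomorphic copy of $c_0$.
\end{itemize}
\end{cor}

\begin{myproof}
In each case \hyp1 holds by Lemma \ref{kaltonlem}.
\end{myproof}

\begin{rem}
Case (i) is not contained in \cite{openai,tu}, since $X$ need not be reflexive and weakly compact convex sets can fail the fixed point property in general \cite{alspach}. Case (ii) includes all spaces isomorphic to a stable space \cite{kalton} or to the predual of a von Neumann algebra \cite{raynaud}.
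\end{rem}

For the converse we need a linear counterpart of property $\KQ$. Call a bounded sequence $\{v_n\}$ \emph{alternating null} if
\[
\lim_{N\to\infty}\ \sup_{n_1<\dots<n_{2N}}\ \frac1N\Big\Vert\sum_{i=1}^{2N}(-1)^iv_{n_i}\Big\Vert=0 .
\]
Such a sequence is weakly Cauchy. Indeed, if $\psca{v_n,g}$ had two distinct cluster values, we could choose the $n_i$ so as to approach them alternately, and the averages would stay away from zero.

\begin{thm}\label{converse}
For a real Banach space $X$, consider the following statements. In (ii) and (iii), $Y$ ranges over all $\Bug$ spaces isomorphic to a closed subspace of $X$.
\begin{itemize}
\item[(i)] The bounded subsets of $X$ have property $\KQ$.
\item[(ii)] The conclusions of Theorem \ref{main} hold for every nonexpansive self-mapping of a closed convex subset of $Y$ which has a fixed point.
\item[(iii)] Every linear operator $T$ on $Y$ with $\norm T\le1$ is mean ergodic, that is, $\frac1{n+1}\sum_{k=0}^nT^ku$ converges strongly for all $u\in Y$.
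\item[(iv)] Every alternating null sequence in $X$ converges weakly.
\end{itemize}
Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Leftrightarrow$ (iv). If $X$ is a Banach lattice, each of the four holds if and only if $X$ contains no isomorphic copy of $c_0$.
\end{thm}

\begin{myproof}
Theorem \ref{main} gives (i) $\Rightarrow$ (ii). The averages in (iii) are the iterates \eqref{scheme} for $T_n=T$, $f\equiv x_0=u$ and $\alpha_n=1/(n+2)$, so (ii) $\Rightarrow$ (iii). Lemma \ref{linear} gives (iv) $\Rightarrow$ (iii).

Suppose that (iv) fails for $\{v_n\}$. A weakly Cauchy sequence with no weak limit has a basic subsequence for which $\sum a_nv_n\mapsto\sum a_n$ is a bounded functional \cite[Proposition 2.2]{rosenthal}. This subsequence is still alternating null, so (iii) fails by Lemma \ref{renorm}.

Finally, a lattice without $c_0$ satisfies (i) by Lemma \ref{kaltonlem}. A space containing $c_0$ fails (iv), because the summing basis $v_n=e_1+\dots+e_n$ has bounded alternating sums and no weak limit.
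\end{myproof}

\begin{rem}
The criterion is thus exact for linear mappings in all Banach spaces, and for nonlinear mappings in Banach lattices. We do not know whether (iv) implies (ii) in every Banach space.
\end{rem}

\subsection{Example 1}

For a separable lattice the criterion can be stated without passing to subspaces.

\begin{thm}\label{lattice}
Let $X$ be a separable Banach lattice. The conclusions of Theorem \ref{main} hold for every equivalent $\Bug$ norm, every closed convex $C\subset X$ and every nonexpansive $T:C\to C$ with a fixed point if and only if $X$ contains no isomorphic copy of $c_0$.
\end{thm}

\begin{myproof}
Sufficiency is Corollary \ref{classes}. If $X$ contains $c_0$, then by Sobczyk's theorem $X$ is isomorphic to $c_0\oplus Z$ for some separable $Z$. Give $c_0$ the norm and the operator $T$ which Lemma \ref{renorm} associates with the summing basis, and give $Z$ any equivalent $\Bug$ norm. Their $\ell_2$-sum is a $\Bug$ space, since its duality mapping acts componentwise. Halpern's iteration for $T\oplus0$ with anchor $(v_1,0)$ diverges.
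\end{myproof}

A concrete nonreflexive case is $L_1[0,1]$ with the Luxemburg norm of the Orlicz function $M(r)=\sqrt{1+r^2}-1$. This norm is equivalent to the usual one. On its unit sphere
\[
Jx=\frac{M'(x)}{\int xM'(x)},\qquad \int xM'(x)\ge\int M(x)=1 .
\]
The function $M'$ is bounded and Lipschitz, and $rM'(r)$ is Lipschitz. Testing $J$ against bounded functions, which are dense, shows that this is a $\Bug$ space. So Theorem \ref{main} applies to all its closed convex subsets.

\subsection{Example 2}

Theorem \ref{main} applies to spaces without the fixed point property. In particular, the assumption $\Fix(T)\ne\emptyset$ cannot be replaced by boundedness of $C$.

Let $Y=\{x\in\ell_1:\sum x_n=0\}$, which is isomorphic to $\ell_1$. Its dual is $\ell_\infty$ modulo the constants, and
\[
\norm g^2=\sup_{m,n}|g_m-g_n|^2+\sum_n2^{-n}(g_{n+1}-g_n)^2
\]
defines an equivalent dual norm. The vectors $e_{n+1}-e_n$ span a dense subspace of $Y$, so the parallelogram law gives \eqref{wur}. Thus $Y$ becomes a $\Bug$ space covered by Corollary \ref{classes}(iii).

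The operators defined on $\ell_1$ by $P_ke_n=e_{\max(n,k)}$ preserve $Y$, and their adjoints increase no term of $\norm g^2$. Hence $P=\sum_{k\ge1}2^{-k}P_k$ has norm at most $1$ on $Y$. It also preserves the simplex $S=\{x\ge0:\sum x_n=1\}$. It has no fixed point in $S$: if $x_n$ is the first nonzero coordinate of $x$, then $(Px)_n=(1-2^{-n})x_n$. So $y\mapsto P(y+e_1)-e_1$ is a nonexpansive mapping without fixed points on the bounded closed convex set $S-e_1\subset Y$.

\subsection{Example 3}

Alternating null sequences are weakly Cauchy, so Theorem \ref{converse} contains a mean ergodic theorem.

\begin{cor}
On a weakly sequentially complete $\Bug$ space, every linear operator of norm at most $1$ is mean ergodic.
\end{cor}

The shift on $\ell_1$ shows that the assumption on the norm cannot be dropped.

Outside Banach lattices, it is not enough to exclude $c_0$. In James's quasi-reflexive space the vectors $v_n=e_1+\dots+e_n$ form a bounded basis. The first coordinate functional equals $1$ on each of them, and their alternating sums of length $2N$ have norm $O(\sqrt N)$. By Lemma \ref{renorm}, Halpern's iteration diverges for a linear mapping in an equivalent $\Bug$ norm on this space.

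\subsection{Example 4}

Reich's theorem on resolvents \cite{reich} extends in the same way.

\begin{thm}
Let $X$ be a $\Bug$ space whose bounded subsets have property $\KQ$. Let $A$ be an $m$-accretive operator in $X$ with $A^{-1}(0)\neq\emptyset$, and put $S_r=(I+rA)^{-1}$. For every $u\in X$, $S_ru$ converges strongly to a zero of $A$ as $r\to\infty$. So does the sequence \eqref{scheme} with $C=X$ and $T_n=S_{r_n}$, if $r_n\to\infty$ and \hyp2 holds.
\end{thm}

\begin{myproof}
Each $S_r$ is nonexpansive with fixed point set $A^{-1}(0)$. Take $T=S_1$. Then $t(u-Tz_t)=z_t-Tz_t\in A(Tz_t)$, so $Tz_t=S_{1/t}u$, and Theorem \ref{main}(a) gives the first claim.

For the second, $\{x_n\}$ and $y_n=S_{r_n}x_n$ are bounded. Since $y_n=T(y_n+(x_n-y_n)/r_n)$, we have $\norm{y_n-Ty_n}\le\norm{x_n-y_n}/r_n\to0$. Also $x_{n+1}-y_n\to0$. Hence $x_n-Tx_n\to0$, and Theorem \ref{main}(b) applies.
\end{myproof}

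\section{A collection of lemmas}\label{seclem}

The first lemma supplies sets with property $\KQ$. It is essentially due to Kalton \cite{kalton}. We give the proof because our definition is a local form of his.

\begin{lem}\label{kaltonlem}
\begin{itemize}
\item[(i)] Weakly compact sets have property $\KQ$, with $K=3$.
\item[(ii)] If the unit ball of $X$ is uniformly homeomorphic to a subset of a reflexive space, then the bounded subsets of $X$ have property $\KQ$.
\item[(iii)] The bounded subsets of a Banach lattice without isomorphic copies of $c_0$ have property $\KQ$.
\end{itemize}
\end{lem}

\begin{myproof}
Let $G$ and $\delta$ be as in the definition of property $\KQ$.

(i) Write $k$-element sets as increasing tuples, and take all limits along one free ultrafilter. Let $\bar x$ be the iterated weak limit $\lim_{n_1}\cdots\lim_{n_k}G(\bar n)$. Choose $g(\bar n)$ in the unit ball of $X^\star$ norming $G(\bar n)-\bar x$. For $n_1<m_1<\dots<n_k<m_k$,
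\[
\norm{G(\bar n)-\bar x}\le\delta+\psca{G(\bar m)-\bar x,g(\bar n)} .
\]
Take limits in $m_k,n_k,\dots,m_1,n_1$, in this order. Each variable occurs on only one side of the pairing, and all partial weak limits of $G$ lie in $X$. So each limit passes inside the pairing, and the last term tends to $0$. Thus $\lim_{n_1}\cdots\lim_{n_k}\norm{G(\bar n)-\bar x}\le\delta$.

For $0\le j\le k$ let $\gamma(n_1,\dots,n_j)$ be the corresponding iterated limit in the last $k-j$ variables. Suppose that $\gamma<3\delta/2$ on all subsets with at most $k$ elements of some finite set. The larger integers which can be added to that set without destroying this condition form a member of the ultrafilter. By recursion we get an infinite $\M$ with $\norm{G-\bar x}<3\delta/2$ on $[\M]^k$.

(ii) Let $\psi$ be the uniform homeomorphism. Its range is bounded, hence relatively weakly compact. Choose $a,b>0$ such that, on the unit ball,
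\[
\norm{\psi x-\psi y}\le3a\ \Rightarrow\ \norm{x-y}\le\tfrac12,\qquad
\norm{x-y}\le b\ \Rightarrow\ \norm{\psi x-\psi y}\le a .
\]
Suppose $\diam G([\M]^k)\le\rho$ with $\rho\ge\delta/b$, and fix $A_0\in[\M]^k$. Applying (i) to $\psi\big((G-G(A_0))/\rho\big)$ gives an infinite $\M'\subset\M$ with $\diam G([\M']^k)\le\rho/2$. After finitely many repetitions the diameter is at most $\delta/b$. So $K=1/b$ works.

(iii) The range of $G$ is countable and the constants below are absolute, so we may assume that the lattice $X$ is separable. Having no copy of $c_0$, it is order continuous and can be represented as a K\"othe function space \cite[Sections 1.a, 1.b]{lt}. Let $Z=\{g:g^2\in X\}$ be its $2$-convexification, with $\norm g_Z=\norm{g^2}_X^{1/2}$. For disjoint $g_i$ we have $\norm{\sum a_ig_i}_Z^2=\norm{\sum a_i^2g_i^2}_X$. So $Z$ has no sublattice isomorphic to $c_0$ or $\ell_1$, and a Banach lattice with this property is reflexive \cite[Section 2.4]{mn}.

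Put $\psi x=\operatorname{sgn}(x)|x|^{1/2}$. Pointwise,
\[
\tfrac12|\psi x-\psi y|^2\le|x-y|\le|\psi x-\psi y|\,(|\psi x|+|\psi y|).
\]
Since $\norm{gg'}_X\le\norm g_Z\norm{g'}_Z$, on the unit ball of $X$ this gives
\[
\tfrac12\norm{\psi x-\psi y}_Z^2\le\norm{x-y}_X\le2\norm{\psi x-\psi y}_Z ,
\]
and (ii) applies.
\end{myproof}

We next record the standard estimates for resolvents. Put $\lambda_n=2^{n^2}$. For a nonexpansive $T:C\to C$ and $x\in C$, let $R_nx$ be the unique $y\in C$ with
\[
y=tx+(1-t)Ty,\qquad t=1/(1+\lambda_n).
\]

\begin{lem}\label{resolvent}
The mapping $R_n$ is nonexpansive and fixes every point of $\Fix(T)$. Moreover
\[
\norm{R_nx-TR_nx}=\norm{x-R_nx}/\lambda_n,\qquad \norm{R_nx-x}\le\lambda_n\norm{x-Tx}.
\]
If $\diam C\le1$, and $y\in\Fix(T)$ or $y\in R_m(C)$ for some $m>n$, then $\norm{R_ny-y}\le2^{-n}$.
\end{lem}

\begin{myproof}
We have $\norm{R_nx-R_nx'}\le t\norm{x-x'}+(1-t)\norm{R_nx-R_nx'}$, so $R_n$ is nonexpansive. The defining equation reads $\lambda_n(y-Ty)=x-y$, which is the equality. The inequality follows from $\norm{y-x}\le(1-t)(\norm{y-x}+\norm{Tx-x})$, and shows that $R_n$ fixes $\Fix(T)$. The last claim follows from both, because $\lambda_n/\lambda_m\le2^{-n}$.
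\end{myproof}

The next three lemmas are the core of the proof. In them, $X$ is a $\Bug$ space, $\diam C\le1$, $\Fix(T)\neq\emptyset$, and $u\in C$ is fixed.

Given $p\in\Fix(T)$, $s\in(0,1)$ and a finite set $A=\{n_1>\dots>n_k\}\subset\N$, define
\[
y_0=p,\qquad y_j=R_{n_j}\big((1-s)y_{j-1}+su\big),\qquad G_s(A)=y_k .
\]
Note that the largest index is used first. For a finite nonempty set $E\subset C$, put
\[
\omega_E(r)=\max_{q\in E}\omega_{u-q}(r),\qquad \kappa_E(s)=\big(2\omega_E(4s)+24s\big)^{1/2}.
\]
Then $\kappa_E(s)\ge2s$, and $\kappa_E(s)\to0$ as $s\to0$.

We begin by comparing two chains whose indices alternate. The second chain may have finer steps.

\begin{lem}\label{compare}
Let $0<h\le1/4$ and $0<\epsilon\le1$. Let $N,L\ge1$ and $k\le N$ be integers, and put $s=h/N$. Let $A=\{n_1,\dots,n_k\}$ and $B=B_1\cup\dots\cup B_k$, where $|B_j|=L$ and
\[
n_1>B_1>n_2>B_2>\dots>n_k>B_k,\qquad \sum_{n\in A\cup B}2^{-n}\le s .
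\]
Suppose that $E\subset C$ is finite and $\dist(G_s(\{n_1,\dots,n_j\}),E)\le\epsilon$ for $0\le j\le k$. Then
\[
\norm{G_s(A)-G_{s/L}(B)}\le8h\epsilon+\kappa_E(s).
\]
\end{lem}

\begin{myproof}
Put $a_j=G_s(\{n_1,\dots,n_j\})$, $b_j=G_{s/L}(B_1\cup\dots\cup B_j)$, $d_j=a_j-b_j$ and $\Delta=\max_{j\le k}\norm{d_j}$.

We build both chains together, starting from the pair $(p,p)$ and running through $A\cup B$ in decreasing order. At index $n$, one point $x$ of the pair is replaced by
\[
x^+=R_nw,\qquad w=x+\tau(u-x),
\]
and the other point $x'$ does not move. If $n\in A$ the first point moves and $\tau=s$. If $n\in B$ the second point moves and $\tau=s/L$.

Each of $x,x'$ equals $p$ or lies in some $R_m(C)$ with $m>n$. Lemma \ref{resolvent} therefore gives
\begin{equation}\label{move}
\norm{x^+-x}\le\tau+2^{-n},\qquad \norm{x^+-x'}\le\norm{w-x'}+2^{-n}.
\end{equation}
Since $\norm{x^+-x'}\le1$, the second inequality and \eqref{subdiff} yield
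\begin{equation}\label{onestep}
\norm{x^+-x'}^2\le\norm{x-x'}^2+2\tau\psca{u-x,J(w-x')}+2^{1-n}.
\end{equation}

Consider the moves which lead from $(a_j,b_j)$ to $(a_{j+1},b_{j+1})$. For each of the two points, the weights $\tau$ add up to $s$. By \eqref{move}, all positions of the first point, including the intermediate point $w$, lie within $2s$ of $a_j$. Likewise those of the second point lie within $2s$ of $b_j$. So $w-x'$ is within $4s$ of $d_j$ when the first point moves, and within $4s$ of $-d_j$ when the second moves.

Choose $q\in E$ with $\norm{a_j-q}\le\epsilon$, and write $u-x=(u-q)+(q-x)$. As $J$ is odd, in these two cases $\psca{u-x,J(w-x')}$ is at most, respectively,
\begin{align*}
\psca{u-q,Jd_j}&+\omega_E(4s)+(\epsilon+2s)(\Delta+4s),\\
-\psca{u-q,Jd_j}&+\omega_E(4s)+(\epsilon+\Delta+2s)(\Delta+4s).
\end{align*}
Each bound carries total weight $s$. So the terms $\psca{u-q,Jd_j}$ cancel when the inequalities \eqref{onestep} are added.

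Now sum over $j$, from $d_0=0$ up to an index where $\Delta$ is attained. There are at most $N$ stages and $Ns=h$, so
\[
\Delta^2\le2h\big[2\omega_E(4s)+(2\epsilon+\Delta+4s)(\Delta+4s)\big]+2s .
\]
Since $\epsilon$, $\Delta$ and $4s$ are at most $1$, the product in the bracket is at most $(2\epsilon+\Delta)\Delta+20s$. Using $h\le1/4$ we get
\[
\Delta^2\le4h\epsilon\Delta+\tfrac12\Delta^2+\omega_E(4s)+12s .
\]
Thus $\Delta^2\le8h\epsilon\Delta+\kappa_E(s)^2$, and so $\Delta\le8h\epsilon+\kappa_E(s)$.
\end{myproof}

The factor $h$ in this estimate allows us to halve $\epsilon$ repeatedly. This is the only place where property $\KQ$ is used.

\begin{lem}\label{compact}
Suppose that $C$ has property $\KQ$ with constant $K$. Let $p\in\Fix(T)$ and $0<h\le1/(20(K+1))$. Then the norm closure of the set
\[
\{G_{h/N}(A):\ N\ge1,\ |A|=N\}
\]
contains a fixed point of $T$.
\end{lem}

\begin{myproof}
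Let $0<\epsilon\le1$ and $N\ge1$, let $E\subset C$ be finite and let $\M\subset\N$ be infinite. Call $(\epsilon,E,N,\M)$ \emph{admissible} if
\[
\dist(G_{h/N'}(B),E)\le\epsilon
\]
for every multiple $N'$ of $N$ and every $B\subset\M$ with $|B|\le N'$. For instance, $(1,\{p\},1,\N)$ is admissible.

\emph{Claim.} If $(\epsilon,E,N,\M)$ is admissible, then so is some $(\epsilon/2,\tilde E,\tilde N,\tilde\M)$, where $\tilde N$ is a multiple of $N$ and $\tilde\M\subset\M$.

Choose a multiple $\tilde N$ of $N$ so large that $s=h/\tilde N$ satisfies $\kappa_E(s)\le h\epsilon$. In particular $2s\le h\epsilon$. Remove finitely many elements from $\M$ so that $\sum_{n\in\M}2^{-n}\le s$. By admissibility, the hypothesis on $E$ in Lemma \ref{compare} holds for every $A\subset\M$ with $|A|\le\tilde N$.

That lemma with $L=1$ gives $\norm{G_s(A)-G_s(B)}\le9h\epsilon$ for interlacing $A,B\in[\M]^k$ and $k\le\tilde N$. Apply property $\KQ$ successively for $k=1,\dots,\tilde N$. We obtain an infinite $\M'\subset\M$ and points $q_0=p,q_1,\dots,q_{\tilde N}$ of $C$ such that
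\begin{equation}\label{conc}
\norm{G_s(A)-q_{|A|}}\le9Kh\epsilon\qquad\text{for }A\subset\M',\ |A|\le\tilde N .
\end{equation}
Let $\tilde E=\{q_0,\dots,q_{\tilde N}\}$, and let $\tilde\M$ consist of every second element of $\M'$.

Take $N'=L\tilde N$ and $B\subset\tilde\M$ with $|B|\le N'$. Write $|B|=kL+r$ with $0\le r<L$, so that $k\le\tilde N$. Let $B'$ consist of the $kL$ largest elements of $B$, and split it into blocks $B_1>\dots>B_k$ of size $L$. Let $n_j$ be the successor of $\max B_j$ in $\M'$, and put $A=\{n_1,\dots,n_k\}$. By the choice of $\tilde\M$ we have $n_1>B_1>\dots>n_k>B_k$. Lemma \ref{compare} gives
\[
\norm{G_{s/L}(B')-G_s(A)}\le9h\epsilon .
\]
By the first inequality in \eqref{move}, the remaining $r$ steps move the point by at most $2s\le h\epsilon$. Together with \eqref{conc}, this yields
\[
\norm{G_{h/N'}(B)-q_k}\le(9K+10)h\epsilon\le\epsilon/2 ,
\]
which proves the claim.

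Iterating the claim, we obtain admissible quadruples $(2^{-i},E_i,N_i,\M_i)$ in which $N_i$ divides $N_{i+1}$ and $\M_{i+1}\subset\M_i$. Choose $A_i\subset\M_i$ with $|A_i|=N_i$ and $\min A_i\ge i$, and put $\xi_i=G_{h/N_i}(A_i)$. For $i\ge j$, the point $\xi_i$ lies within $2^{-j}$ of the finite set $E_j$. Hence $\{\xi_i\}$ is totally bounded and has a norm cluster point. By Lemma \ref{resolvent}, $\norm{\xi_i-T\xi_i}\le1/\lambda_i\to0$, so this cluster point is fixed by $T$.
\end{myproof}

We now use these fixed points to approach the curve \eqref{curve}.

\begin{lem}\label{cauchy}
If $C$ has property $\KQ$, then $z_t$ converges strongly as $t\to0$.
\end{lem}

\begin{myproof}
Put $\Phi(x)=\limsup_{t\to0}\norm{x-z_t}^2$, a Lipschitz function on $C$. Let $p\in\Fix(T)$. Pairing $z_t-p=t(u-p)+(1-t)(Tz_t-p)$ with $J(z_t-p)$ gives
\begin{equation}\label{vi}
\psca{u-p,J(p-z_t)}\le-\norm{p-z_t}^2 .
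\end{equation}

Let $h$ be as in Lemma \ref{compact}, $s=h/N$ and $|A|=N$. Let $y_0,\dots,y_N$ be the chain defining $G_s(A)$, and put $w_j=y_j+s(u-y_j)$ for $j<N$. The resolvents fix $p$, so
\[
\norm{y_{j+1}-p}\le\norm{w_j-p}\le\norm{y_j-p}+s .
\]
Hence all the $y_j$ and $w_j$ lie within $h$ of $p$.

For each fixed $n$ we have $\norm{R_nz_t-z_t}\le\lambda_n\norm{z_t-Tz_t}\to0$ as $t\to0$. Keeping the chain fixed and using \eqref{subdiff} and \eqref{vi}, we get, as $t\to0$,
\begin{align*}
\norm{y_{j+1}-z_t}^2&\le\norm{w_j-z_t}^2+o(1)\\
&\le\norm{y_j-z_t}^2+2s\psca{u-y_j,J(w_j-z_t)}+o(1)\\
&\le\norm{y_j-z_t}^2+2s\big(-\norm{p-z_t}^2+\omega_{u-p}(h)+h\big)+o(1).
\end{align*}
Summing over $j$ shows that $p'=G_s(A)$ satisfies
\begin{equation}\label{descent}
\norm{p'-p}\le h,\qquad \Phi(p')\le(1-2h)\Phi(p)+2h\big(\omega_{u-p}(h)+h\big).
\end{equation}
These are closed conditions on $p'$. By Lemma \ref{compact}, for every $p\in\Fix(T)$ and all small $h>0$ they are satisfied by some $p'\in\Fix(T)$.

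Let $\eta>0$. Ekeland's principle \cite{ekeland} on the complete set $\Fix(T)$ gives $p\in\Fix(T)$ with
\[
\Phi(p)\le\Phi(p')+\eta\norm{p'-p}\quad\text{for all }p'\in\Fix(T).
\]
With \eqref{descent} this implies $\Phi(p)\le\omega_{u-p}(h)+h+\eta/2$. Letting $h\to0$ gives $\Phi(p)\le\eta/2$. Therefore $\limsup_{t,t'\to0}\norm{z_t-z_{t'}}\le\sqrt{2\eta}$. Since $\eta$ is arbitrary, $z_t$ converges.
\end{myproof}

The next two lemmas pass from the curve to the explicit scheme. They follow the known argument of \cite{st,xu04,chancelier}. The set $C$ is no longer assumed bounded.

\begin{lem}\label{limsup}
Let $X$ be a $\Bug$ space and suppose that $z_t\to p$ strongly. If $\{x_n\}\subset C$ is bounded and $x_n-Tx_n\to0$, then
\[
\limsup_n\psca{u-p,J(x_n-p)}\le0 .
\]
\end{lem}

\begin{myproof}
Nonexpansiveness gives $\psca{(z_t-Tz_t)-(x_n-Tx_n),J(z_t-x_n)}\ge0$. Also $z_t-Tz_t=\frac t{1-t}(u-z_t)$. So for each $t$,
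\[
\limsup_n\psca{u-z_t,J(x_n-z_t)}\le0 .
\]
As $t\to0$, this pairing tends to $\psca{u-p,J(x_n-p)}$ uniformly in $n$, by the uniform continuity of $J$.
\end{myproof}

\begin{lem}\label{explicit}
Let $X$ be a $\Bug$ space and suppose that $Q(u)$ exists for all $u\in C$. Then Theorem \ref{main}(b) holds.
\end{lem}

\begin{myproof}
We use the following fact \cite{xu02}, \cite[Corollary 30]{chancelier}. Suppose $0\le s_{n+1}\le(1-a_n)s_n+a_n\beta_n+\gamma_n$, where $a_n\in(0,1)$, $a_n\to0$, $\sum a_n=\infty$, $\limsup\beta_n\le0$ and $\sum|\gamma_n|<\infty$. Then $s_n\to0$.

Let $p=\mathbf Q(f)$ and $a_n=(1-\alpha)\alpha_n$. The mapping $F_n=\alpha_nf+(1-\alpha_n)T_n$ is $(1-a_n)$-Lipschitz, and
\begin{equation}\label{split}
x_{n+1}-p=(F_nx_n-F_np)+\alpha_n(f(p)-p).
\end{equation}
By induction $\norm{x_n-p}\le\max\{\norm{x_0-p},\norm{f(p)-p}/(1-\alpha)\}$. From \eqref{subdiff} and \eqref{split},
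\[
\norm{x_{n+1}-p}^2\le(1-a_n)\norm{x_n-p}^2+2\alpha_n\psca{f(p)-p,J(x_{n+1}-p)} .
\]
If $x_n-Tx_n\to0$, then Lemma \ref{limsup} with $u=f(p)$ and the fact above give $x_n\to p$.

Finally assume \hyp3, and take $W=\{x_n:n\ge0\}$. For some constant $c$,
\begin{align*}
\norm{x_{n+2}-x_{n+1}}&\le\norm{F_nx_{n+1}-F_nx_n}+\norm{F_{n+1}x_{n+1}-F_nx_{n+1}}\\
&\le(1-a_n)\norm{x_{n+1}-x_n}+c\,\delta_n .
\end{align*}
So $x_{n+1}-x_n\to0$. Since also $x_{n+1}-T_nx_n\to0$ and $T_nx_n-Tx_n\to0$, we get $x_n-Tx_n\to0$.
\end{myproof}

The last two lemmas concern linear mappings. For these, the cancellation in Lemma \ref{compare} takes a simpler form.

\begin{lem}\label{linear}
Let $Y$ be a $\Bug$ space and $T$ a linear operator on $Y$ with $\norm T\le1$. For every $u\in Y$ the sequence $v_n=R_nu$ is alternating null. If it converges weakly, then $\frac1{n+1}\sum_{k=0}^nT^ku$ converges strongly.
\end{lem}

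\begin{myproof}
Assume $\norm u\le1$. The $R_n$ are linear, $\norm{v_n}\le1$, and Lemma \ref{resolvent} gives
\[
\sum_{m>n}\norm{R_nv_m-v_m}\le2\sum_{m>n}\lambda_n/\lambda_m\le2^{-n}.
\]
Given $n_1>\dots>n_{2N}$, put $d_0=0$ and
\[
d_j=d_{j-1}+(-1)^jv_{n_j}/N,\qquad w_j=d_{j-1}+(-1)^ju/N .
\]
These vectors have norm at most $2$. Moreover $d_j-R_{n_j}w_j=d_{j-1}-R_{n_j}d_{j-1}$ has norm at most $2^{-n_j}/N$. So $\norm{d_j}\le\norm{w_j}+2^{-n_j}/N$, and \eqref{subdiff} gives
\[
\norm{d_j}^2\le\norm{d_{j-1}}^2+\frac{2(-1)^j}N\psca{u,Jw_j}+\frac4N\,2^{-n_j}.
\]
Add these inequalities, grouping consecutive terms in pairs. Since $\norm{w_{2i}-w_{2i-1}}\le3/N$, we obtain $\norm{d_{2N}}^2\le2\omega_u(3/N)+4/N$. This proves the first claim.

Suppose $v_n\to v$ weakly. Then $Tv=v$, because $(I-T)v_n\to0$. Also $u-v$ lies in the closure of the range of $I-T$, because $u-v_n=\lambda_n(I-T)v_n$. The ergodic averages tend to $0$ on that closure, so those of $u$ tend to $v$.
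\end{myproof}

Operators like the one below were used by Fonf, Lin and Wojtaszczyk \cite{flw01} as power bounded operators which are not mean ergodic. What has to be added is a $\Bug$ norm for which the operator is nonexpansive. The functions $U_\epsilon$ which achieve this are a form of the upward and downward truncated variation \cite{lochowski}.

\begin{lem}\label{renorm}
Let $\{v_n\}_{n\ge1}$ be an alternating null basis of a Banach space $Y$, and suppose that some $\sigma\in Y^\star$ satisfies $\sigma(v_n)=1$ for all $n$. Then $Y$ has an equivalent $\Bug$ norm and a linear operator $T$ with
\[
\norm T\le1,\qquad \Fix(T)=\{0\},\qquad \sigma\circ T=\sigma .
\]
For $T_n=T$ and $f\equiv v_1$, the sequence \eqref{scheme} diverges for every $x_0$ and all $\{\alpha_n\}$ satisfying \hyp2. In particular $T$ is not mean ergodic.
\end{lem}

\begin{myproof}
Let $\pi_k$ be the basis projections, and put
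\[
P_kx=x-\pi_kx+\sigma(\pi_kx)v_k,\qquad T=\sum_{k\ge1}2^{-k}P_k .
\]
The $P_k$ are uniformly bounded and $P_kv_n=v_{\max(n,k)}$. Hence $P_1=I$, $P_kP_l=P_{\max(k,l)}$ and $\sigma\circ T=\sigma$. If the first nonzero coordinate of $x$ has index $n$, then $T$ multiplies that coordinate by $1-2^{-n}$. So $\Fix(T)=\{0\}$.

Under \hyp2, the relation $\sigma(x_{n+1})=\alpha_n+(1-\alpha_n)\sigma(x_n)$ gives $\sigma(x_n)\to1$. A limit of $\{x_n\}$ would be a fixed point at which $\sigma$ equals $1$, and there is none. It remains to construct the norm.

The norm $|x|=\sup_k\norm{P_kx}$ is equivalent to the original one and makes every $P_k$ nonexpansive. We denote its dual norm by $|\cdot|$ too. For $g\in Y^\star$ write $g(n)=\psca{v_n,g}$, so that $(P_k^\star g)(n)=g(\max(n,k))$. For $\epsilon>0$ put
\[
U_\epsilon(g)=\sup\Big\{\sum_{i=1}^r(-1)^{i-1}g(n_i)-r\epsilon:\ r\ge0,\ n_1<\dots<n_r\Big\}.
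\]
This function is nonnegative, convex and weak$^\star$ lower semicontinuous, and it vanishes at $0$. It is bounded on bounded sets because $\{v_n\}$ is alternating null. We claim that
\begin{equation}\label{Uprop}
U_\epsilon(P_k^\star g)\le U_\epsilon(g),\qquad |U_\epsilon(g)-U_\epsilon(-g)-g(1)|\le\epsilon .
\end{equation}

In an alternating sum for $P_k^\star g$, the terms with $n_i\le k$ cancel in pairs, except possibly for one term $+g(k)$. What remains is an alternating sum for $g$ which is no longer. This proves the first inequality. For the second, take an alternating sum for $-g$. Insert the index $1$ if it is absent, and delete it if it is present. The result is an alternating sum for $g$ with at most one more term, whose value is the old value plus $g(1)$. Hence $U_\epsilon(g)\ge U_\epsilon(-g)+g(1)-\epsilon$. Exchanging $g$ and $-g$ completes the proof of \eqref{Uprop}.

Define
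\[
\Theta(g)=|g|^2+\sum_{n\ge1}2^{-n}\big(g(n+1)-g(n)\big)^2+\sum_{j\ge1}c_j\big(U_{1/j}(g)^2+U_{1/j}(-g)^2\big),
\]
with $c_j>0$ so small that $\Theta$ is bounded on $\{|g|\le2\}$. The function $\Theta$ is even, convex and weak$^\star$ lower semicontinuous, and $\Theta(0)=0$. It is Lipschitz on $\{|g|\le3/2\}$. Therefore $\{\Theta\le1\}$ is the dual unit ball of an equivalent norm on $Y$, which from now on we denote by $\norm\cdot$, and $\Theta=1$ on the dual unit sphere. No term of $\Theta$ is increased by $P_k^\star$. So $\norm{P_k}\le1$ and $\norm T\le1$.

To verify \eqref{wur}, let $\Theta(g_i),\Theta(g'_i)\le1$ and $\norm{g_i+g'_i}\to2$. By the Lipschitz property, $\Theta\big((g_i+g'_i)/2\big)\to1$. Each term of $\Theta$ is a positive multiple of $V^2$, where $V$ is either linear or nonnegative and convex. For such a $V$,
\[
\tfrac12V(g)^2+\tfrac12V(g')^2-V\big(\tfrac{g+g'}2\big)^2\ge\tfrac14\big(V(g)-V(g')\big)^2 .
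\]
Hence $V(g_i)-V(g'_i)\to0$ for each of these functions.

Taking $V(g)=U_{1/j}(\pm g)$ and using \eqref{Uprop}, we get $\limsup_i|g_i(1)-g'_i(1)|\le2/j$ for every $j$. Taking $V(g)=g(n+1)-g(n)$ then gives $g_i(n)-g'_i(n)\to0$ for every $n$. The $v_n$ span a dense subspace, so $g_i-g'_i\to0$ weak$^\star$.
\end{myproof}

\end{document}
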